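# Beyond all orders in 1/p: disappearance and complex splitting of the outlier of sparse non-Hermitian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the entries of a random matrix have a large enough mean, one expects a real outlier eigenvalue whose eigenvector has a finite overlap with the uniform vector. For sparse non-Hermitian matrices of connectivity $p$, Baron computed this outlier by an expansion in $1/p$ involving moments of the link weights. We show that no such expansion can be completed to a general exact result for $N\to\infty$ at fixed $p$. First, for a class of continuous weight distributions that includes every non-degenerate bivariate Gaussian, no eigenvector whose eigenvalue is bounded away from zero keeps a finite overlap. Second, we construct ensembles of one-way links with an arbitrarily small density $q$ of reciprocal competitive links. For large enough mean and connectivity, their real outlier is replaced by a complex-conjugate pair, with imaginary part of order $q$ or $\sqrt q$. Consequently, two ensembles with identical moments of all orders can differ in whether the outlier exists. Also, if the usual scaling of moments with $p$ is assumed only up to sixth order, the outlier is not determined to order $1/p$.

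## I. Introduction

Random matrix theory is useful largely because a few statistics of the entries fix the spectrum. For a dense asymmetric matrix, the variance and the correlation of transposed entries confine the bulk to an ellipse [2]. A sufficiently large mean detaches one real outlier [3,4]. In a linearized dynamical system, its eigenvector is the mode in which the components move together.

Baron [1] extended these formulae to matrices with $p$ links per row on average, using an expansion in "ribbon" diagrams. For the outlier he found, to first order,

$$\lambda=\mu+\frac{\Gamma\sigma^2}{\mu}+\frac1p\left[\mu+\frac{(1+2\Gamma)\sigma^2}{\mu}+\big(\Gamma_4^{(3)}-\Gamma-2\Gamma^2\big)\frac{\sigma^4}{\mu^3}\right].\tag{1}$$

Here $\mu/p$, $\sigma^2/p$, $\Gamma\sigma^2/p$ and $\Gamma_4^{(3)}\sigma^4/p^2$ are the mean, variance, covariance and centred $(2,2)$ moment of the two weights of a link. Centred third moments are taken to vanish, and moments of order $2j$ to scale as $p^{-j}$. Higher orders involve further moments. One may therefore ask whether enough orders, or a resummation, would give the exact outlier.

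To our knowledge, earlier work leaves this open. Neri and Metz [5] derived cavity equations for outliers and solved them for oriented and regular graphs. Rigorous non-Hermitian results treat independent entries, at fixed [6,7] or growing [8] connectivity. Reciprocal links are known to create spectral tails that the expansion misses [9,10], and these tails can cover the value (1). For symmetric adjacency matrices with growing degree, Alt, Ducatez and Knowles [11] followed the outlier into the edge of such a tail. The replica treatment of symmetric spiked matrices in [12] assumes bounded degrees and weights.

We prove the following, always with $N\to\infty$ at fixed $p$.

(i) For non-degenerate Gaussian weights, the type used to test (1) in [1], every eigenvector whose eigenvalue is bounded away from zero has vanishing overlap with the uniform vector. This holds for every $p$ and every mean, and for many other continuous distributions (Theorem 1).

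(ii) In an explicit ensemble of mostly one-way links, with large enough mean and connectivity, rare reciprocal links replace the real outlier by a complex pair. We find its splitting and its overlap (Theorem 2).

(iii) Both behaviours occur with exactly the same moments. Moreover, changing each moment by $O(q)$ can move the outlier by order $\sqrt q$ (Corollaries 1 and 2).

Section II introduces the ensemble and the hermitized cavity equations. Sections III and IV prove the two theorems. Section V draws the consequences for the expansion, and Section VI discusses what remains open.

## II. General set-up

### A. Ensemble and overlap

Let $A$ be a real $N\times N$ matrix with zero diagonal. Independently for each $i<j$, a link is present with probability $p/N$. Its weights $(A_{ij},A_{ji})=(u,v)$ are drawn from a law $\pi$ that is symmetric under $u\leftrightarrow v$. All other entries vanish. This is the ensemble of [1]. We write $w=uv$ and denote averages over $\pi$ by $\langle\cdot\rangle_\pi$.

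Because the tails may cover the expected position of the outlier, we identify it through its eigenvector. With $\mathbf e=N^{-1/2}(1,\dots,1)^T$, the *overlap* of a right eigenvector $x$ is

$$Q(x)=|\mathbf e^Tx|^2/\|x\|^2 .$$

Limits $N\to\infty$ are in probability, at fixed $p$ and $\pi$. We write $O_P(1)$ for a tight sequence and $o_P(1)$ for one that tends to zero in probability.

### B. Hermitization and cavity equations

Fix $\lambda\in\mathbb C$ and $\eta>0$, and set

$$M=\lambda-A,\qquad H=\begin{pmatrix}0&M\\-M^*&0\end{pmatrix},\qquad \mathcal H=(\eta+H)^{-1}.$$

Since $H$ is skew-Hermitian, $\|\mathcal H\|\le1/\eta$. Group the two coordinates belonging to each site, let $b=(0,1)^T$, and define

$$G_i=\mathcal H_{ii}=\begin{pmatrix}\alpha_i&-\bar c_i\\c_i&\delta_i\end{pmatrix},\qquad f_i=\eta\sum_j\mathcal H_{ij}b .$$

Here $\alpha_i\ge0$ and $\delta_i=\eta[(\eta^2+M^*M)^{-1}]_{ii}\ge0$, and $c_i$ is real if $\lambda$ is real. We have $N^{-1}\sum_i|f_i|^2\le1$. The second components of the $f_i$ have average

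$$m_N(\lambda,\eta)=\mathbf e^T\eta^2(\eta^2+M^*M)^{-1}\mathbf e .$$

A unit eigenvector $x$ with eigenvalue within $\eta$ of $\lambda$ satisfies $\|Mx\|\le\eta$. The Cauchy–Schwarz inequality then gives

$$Q(x)\le2m_N(\lambda,\eta).\tag{2}$$

We use the cavity equations of [13], together with a vector recursion of the kind in [5]. Given a law $L$ of $(G,f)$, take a Poisson($p$) number of independent "children". Child $j$ carries $(u_j,v_j)\sim\pi$ and an independent $(G_j,f_j)\sim L$. Put $J_j=\begin{pmatrix}0&u_j\\-v_j&0\end{pmatrix}$, and let $\mathcal TL$ be the law of the pair defined by

$$G^{-1}=\begin{pmatrix}\eta&\lambda\\-\bar\lambda&\eta\end{pmatrix}+\sum_jJ_jG_jJ_j^*=\begin{pmatrix}P&z\\-\bar z&S\end{pmatrix},\qquad f=G\Big(\eta b+\sum_jJ_jf_j\Big).\tag{3}$$

Explicitly,

$$P=\eta+\sum_ju_j^2\delta_j,\quad S=\eta+\sum_jv_j^2\alpha_j,\quad z=\lambda-\sum_jw_jc_j,\quad c=\frac{\bar z}{PS+|z|^2}.$$

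The empirical law $L_N$ of the $(G_i,f_i)$ belongs to the weakly compact set of laws with $G$ of the above form, $\|G\|\le1/\eta$ and $\mathbb E|f|^2\le1$. The map $\mathcal T$ is continuous on this set.

**Lemma 1.** *For every bounded Lipschitz $\varphi$, the quantity $\Xi(L_N)=\int\varphi\,d(L_N-\mathcal TL_N)$ tends to zero.*

*Proof.* Mark by $\circ$ the quantities computed with site $N$ removed. By the Schur complement formula, $(G_N,f_N)$ is given by (3), applied to the $(G_j^\circ,f_j^\circ)$ of its neighbours, with additional terms $J_j\mathcal H^\circ_{jk}J_k^*$, $j\ne k$, in $G_N^{-1}$. The neighbours are uniform and independent of the minor, so these blocks $\mathcal H^\circ_{jk}$ have mean square $O(1/N)$. Hence the conditional mean of $\varphi(G_N,f_N)$ given the minor is $\int\varphi\,d\mathcal TL^\circ+o_P(1)$.

On the other sites, $\mathcal H-\mathcal H^\circ$ has rank at most 2 and norm at most $2/\eta$. Also $f-f^\circ=-\mathcal H^\circ H_{\cdot N}f_N$ has norm $O_P(1)$. The weak distance between $L_N$ and $L^\circ$ therefore tends to zero. By exchangeability of the sites,

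$$\mathbb E\,\Xi(L_N)^2=\mathbb E\Big[\Big(\varphi(G_N,f_N)-\int\varphi\,d\mathcal TL_N\Big)\Xi(L_N)\Big].$$

Replace $L_N$ by $L^\circ$ on the right and condition on the minor. The result is $o(1)$. ∎

## III. Disappearance of the outlier

### A. Statement

We make two assumptions.

**(H1)** $\pi$ has a finite second moment. It is the sum of a measure with a density on the plane and a measure, possibly zero, with a density on the two axes.

**(H2)** $\pi$ and its reflection $\check\pi$ under $(u,v)\mapsto(-u,-v)$ are not mutually singular.

Call a law *full* on an interval or a real vector space if it charges every subset of positive Lebesgue measure.

**Theorem 1.** *Assume (H1) and (H2), and fix $p>0$ and $\ell>0$.*

*(a) If the law of $w$ is full on $(0,\infty)$, then the largest overlap among eigenvectors with a real eigenvalue of modulus at least $\ell$ tends to zero.*

*(b) If the law of $w$ is full on $\mathbb R$, the same holds for all complex eigenvalues of modulus at least $\ell$.*

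Part (b) covers every Gaussian $\pi$ with $\sigma>0$ and $|\Gamma|<1$. The origin must be excluded, since isolated sites give a null vector with overlap tending to $e^{-p}$.

The proof is in the spirit of the Simon–Wolff criterion for self-adjoint operators [14]. A finite overlap forces a local response to have a finite second moment, and resonances make that moment infinite. In place of the spectral theorem we use a conservation law for (3).

### B. A conservation law

Let $h=d(\pi-\check\pi)/d(\pi+\check\pi)$. Given $J$ up to sign, its conditional mean is $hJ$.

**Lemma 2.** *Suppose $L=\mathcal TL$ and $\mathbb E|f|^2<\infty$. Let $\hat f=\mathbb E[f\mid G]$, with second component $\hat f^{(2)}$. Then*

$$\mathbb E|f|^2\ge\mathbb E\big[|\hat f^{(2)}|^2\,W(G)\big],\tag{4}$$

*where, for $G'$ with entries $\delta'$ and $c'$,*

$$W(G')=p\int\pi(du,dv)\,(1-h^2)\,u^2\;\mathbb E\,\frac1{\eta(P+u^2\delta')^2/P+|z-wc'|^2}.$$

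*Proof.* Write $\Re B=(B+B^*)/2$. Then $G^*\Re(G^{-1})G=\Re G$, and

$$\Re(G^{-1})=\operatorname{diag}(P,S)=\eta+\sum_jJ_j(\Re G_j)J_j^* .$$

Let $G'$, $G$ and $J$ be independent, and let $y$ be a random vector attached to $(G',J)$. Define

$$I(y)=p\,\mathbb E\big[x^*\Re(G^{-1})x\big],\qquad x=(G^{-1}+JG'J^*)^{-1}Jy .$$

Since $\Re(G^{-1})\le\Re(G^{-1}+JG'J^*)$, we have $0\le I(y)\le p\,\mathbb E|Jy|^2/\eta$. All terms below are therefore finite.

We evaluate $I$ in two ways using the Mecke formula: the expected sum over children equals $p$ times the expectation with one independent child added. Put $E_j(y)=(Gy)^*J_j(\Re G_j)J_j^*(Gy)$. Regarding $(J,G',y)$ as the added child gives

$$I(y)=\mathbb E\sum_k\Big[\eta|GJ_ky_k|^2+\sum_{j\ne k}E_j(J_ky_k)\Big].\tag{5}$$

Now suppose $y=G'\Upsilon$, where $\Upsilon$ is a function of the children that generate $G'$. This time regard the other end of the link as the added child $j$. Reversing a link sends $J$ to $-J^*$ and preserves its law. We also have the identity

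$$(G_j^{-1}+J_j^*G'J_j)^{-1}J_j^*G'=G_jJ_j^*(G'^{-1}+J_jG_jJ_j^*)^{-1}.$$

If $\Upsilon_{-j}$ denotes $\Upsilon$ evaluated without child $j$, it follows that

$$I(y)=\mathbb E\sum_jE_j(\Upsilon_{-j}).\tag{6}$$

Let $\mathcal F$ record the number of children, the $G_k$, and each $J_k$ up to sign. It determines $G$ and the forms $E_j$. Given $\mathcal F$, the vectors $J_kf_k$ are independent with means $h_kJ_k\hat f_k$. Apply (6) to $\Upsilon=\eta b+\sum_kJ_kf_k$ and to its conditional mean, and then use (5):

$$\begin{aligned}I(f)-I(\mathbb E[f|\mathcal F])&=\mathbb E\sum_k\sum_{j\ne k}\big[E_j(J_kf_k)-E_j(h_kJ_k\hat f_k)\big]\\&=I(f)-I(h\hat f)-\eta\,\mathbb E\big|f-\mathbb E[f|\mathcal F]\big|^2 .\end{aligned}$$

Jensen's inequality gives $I(\mathbb E[f|\mathcal F])\ge I(\hat f)$. Hence

$$\eta\,\mathbb E|f|^2\ge I(\hat f)-I(h\hat f)=p\,\mathbb E\big[(1-h^2)(P|x_1|^2+S|x_2|^2)\big],$$

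where $x$ corresponds to $y=\hat f$. The first row of the equation defining $x$ reads

$$(P+u^2\delta')x_1+(z-wc')x_2=u\hat f^{(2)} .$$

By Cauchy–Schwarz,

$$u^2|\hat f^{(2)}|^2\le\Big[\frac{(P+u^2\delta')^2}{P}+\frac{|z-wc'|^2}{S}\Big]\big(P|x_1|^2+S|x_2|^2\big).$$

Since $S\ge\eta$, (4) follows. ∎

### C. Two preliminary estimates

**Lemma 3.** *Assume (H1) and $\lambda\ne0$.*

*(a) There is a function $\nu$, with $\nu(\eta)\to0$ as $\eta\to0$, such that $N^{-1}\sum_i\eta\delta_i\le\nu(\eta)+o_P(1)$.*

*(b) The laws of $c$ under all fixed points of $\mathcal T$, for all $\eta>0$, form a tight family.*

*Proof.* (a) The quantity is $N^{-1}\sum_i\eta^2/(\eta^2+s_i^2)$, where the $s_i$ are the singular values of $M$. By interlacing, a perturbation of rank $r$ changes it by at most $r/N$. Exposing the sites one at a time shows that its variance is $O(1/N)$. It remains to bound its mean.

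Given $\varepsilon>0$, choose a bounded set of $\pi$-measure at least $1-\varepsilon$ on which the densities in (H1) are bounded. Deleting the links with weights outside this set changes the mean by at most $p\varepsilon$.

For fixed $K$, the integral $\int_{-K}^K\log^-|1+\gamma u|\,du$ is bounded uniformly in $\gamma\in\mathbb C$. This is clear for $|\gamma|\le1/(2K)$, and otherwise $|1+\gamma u|\ge|u+\operatorname{Re}\gamma^{-1}|/(2K)$. Now $\det M$ is affine in each entry. Inserting one retained link therefore multiplies it by $(1+\gamma u)(1+\gamma'v)$, where $\gamma$ depends on neither weight and $\gamma'$ does not depend on $v$. Inserting the links successively gives

$$\mathbb E\log|\det M|\ge N\log|\lambda|-C_\varepsilon N .$$

Also $\mathbb E\sum_i\log^+s_i\le\mathbb E\sum_is_i^2=O(N)$. The expected fraction of $s_i$ below $\sqrt\eta$ is thus at most $C'_\varepsilon/\log(1/\eta)$. The required mean is at most $p\varepsilon+\eta+C'_\varepsilon/\log(1/\eta)$, and $\varepsilon$ is arbitrary.

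(b) We have $|c|\le1/|z|$. Outside an event of small probability there are at most $K$ children, all with $|w_j|\le K$. If then $|z|\le\varepsilon\le|\lambda|/2$, some child has $w_j\ne0$ and $|c_j|\ge|\lambda|/(2K^2)$. Given all other variables, this $w_j$ must lie in an interval of length $4K^2\varepsilon/|\lambda|$. The law of $w$ has no atom outside zero. A union bound over $j$ shows that the probability tends to zero with $\varepsilon$, uniformly in the $c_j$. ∎

### D. Proof of Theorem 1

Fix $\lambda\ne0$, real in case (a), and $\varepsilon_0>0$. We claim that for some $\eta>0$,

$$\mathbb P\big(m_N(\lambda,\eta)>\varepsilon_0\big)\to0.\tag{7}$$

This suffices. A compact set of admissible $\lambda$ is covered by finitely many of the corresponding discs, on which (2) applies. For large eigenvalues we use $Q(x)\le\|A^T\mathbf e\|^2/|\lambda|^2$, where $\mathbb E\|A^T\mathbf e\|^2$ is bounded.

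Suppose that (7) fails for every $\eta$. By Lemmas 1 and 3 and compactness, we can select realizations whose empirical laws converge to a fixed point satisfying

$$\mathbb E|f|^2\le1,\qquad \mathbb Ef^{(2)}\ge\varepsilon_0,\qquad \eta\,\mathbb E\delta\le\nu(\eta).$$

Its entry $c$ is real if $\lambda$ is real. Along some sequence $\eta\to0$, $c$ converges in law to a variable $c^0$. By (4), for every $K$,

$$\varepsilon_0\le\mathbb E|\hat f^{(2)}|\le K^{-1/2}+\mathbb P(W(G)<K)^{1/2}.$$

We obtain a contradiction by showing that $W(G)\to\infty$ in probability.

*Resonances.* Let $V\subset\mathbb C$ be the real span of the support of $c^0$. A site with no children contributes the value $1/\lambda$. A site with one childless child contributes $\lambda/(\lambda^2-w)$. If $\lambda^2$ is real, the first value shows that $\lambda\in V$. Otherwise the two values span $\mathbb C$. Thus $\lambda\in V$ in either case.

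If $\dim V=1$, the law of $wc^0$ is full on $V$. In case (a) this holds because the two values above give $c^0$ both signs. If $\dim V=2$, we are in case (b), and the sum of two independent copies of $wc^0$ is full on $V$.

A full law dominates a bounded density that is positive almost everywhere. The convolution square of this density is continuous and everywhere positive. Hence the law of the sum $\Sigma^0$ of a Poisson($p/2$) number of copies of $wc^0$ dominates a continuous positive density on $V$. As $\dim V\le2$,

$$\mathbb E|\zeta-\Sigma^0|^{-2}=\infty\qquad\text{for every }\zeta\in V.\tag{8}$$

*Divergence of $W$.* By (H1), (H2) and the symmetry $u\leftrightarrow v$, the measure $p(1-h^2)\min(u^2,1)\,\pi$ has mass $C_0>0$. Draw $(u,v)$ from its normalization, and draw $G'$ from the fixed point. Divide the children in (3) into two independent groups by fair coins, so that $z=\lambda-\Sigma_1-\Sigma_2$.

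Let $\mathcal E$ be the event that some child in the first group has $|u_j|\ge1$ and $\delta_j\ge\delta'$. Its conditional probability is

$$r(G')=1-\exp\big[-\tfrac p2\,\pi(|u|\ge1)\,\mathbb P(\delta\ge\delta'\mid G')\big].$$

Here $\pi(|u|\ge1)>0$ because $w$ is unbounded. The last factor in the exponent is at most $x$ with probability at most $x$. Thus $1/r(G')$ is tight.

On $\mathcal E$ we have $P\ge\delta'$, so $\eta(P+u^2\delta')^2/P\le(1+u^2)^2\eta P$. This tends to zero in probability because $\eta\,\mathbb E\delta\to0$. Put

$$\zeta=\lambda-\Sigma_1-wc',\qquad g_\varepsilon(\zeta)=\mathbb E_{\Sigma_2}\big(\varepsilon+|\zeta-\Sigma_2|^2\big)^{-1}.$$

For fixed $\varepsilon,K>0$, as $\eta\to0$,

$$W(G')/C_0\ge K\big[r(G')-\mathbb P(g_\varepsilon(\zeta)\le K\mid G')\big]-o_P(1).$$

The variable $\zeta$ converges in law to a variable in $V$, and $g_\varepsilon$ converges locally uniformly to the same function with $\Sigma^0$ in place of $\Sigma_2$. By (8), $\mathbb P(g_\varepsilon(\zeta)\le K)$ tends to zero when first $\eta\to0$ and then $\varepsilon\to0$. Since $K$ is arbitrary, $W\to\infty$ in probability. ∎

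## IV. Rare reciprocal links: splitting of the outlier

### A. Ensemble and statement

Fix $\mu>0$, $0\le q<1<p$ and $0<\beta\le1$. Put $d=(p-q)/2$ and $\sigma^2=1+\mu^2/d$.

With probability $2d/p$ a link is *one-way*. One of its weights, chosen by a fair coin, is Gaussian with mean $\mu/d$ and variance $1/d$, and the other is zero. With probability $q/p$ the link is *reciprocal* and competitive:

$$(u,v)=-(s\kappa,\ s/\kappa),\qquad s=\mu e^{\beta\xi},\quad\kappa=e^{\xi'},\tag{9}$$

where $\xi,\xi'$ are independent standard Gaussians.

For $q=0$ and $\mu>\sigma$, the outlier is exactly $\mu$, with overlap $1-\sigma^2/\mu^2$ [5]. The proof of Proposition 1 below also gives this known case. Define

$$\mu_c^2=1+\frac{e^2+1}{2(\sqrt e-1)}\approx7.47 .$$

**Theorem 2.** *Fix $\mu>\mu_c$. There are $p_0,q_0>0$ such that the following holds for $p\ge p_0$, $0<q\le q_0$ and $\beta\in\{1,q\}$.*

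*With probability tending to one, $A$ has simple eigenvalues $\lambda_N$ and $\bar\lambda_N$, where $\lambda_N$ converges to a non-real number $\lambda_*$ independent of $p$. Their overlaps converge to some $Q_*>0$. As $q\to0$, uniformly in $p\ge p_0$, we have $\lambda_*\to\mu$ and*

$$\operatorname{Im}\lambda_*\sim\begin{cases}\mu\,(\sqrt e-1)\sqrt{\pi/8}\;q,&\beta=1,\\ \mu\sqrt{(\sqrt e-1)\,q/2},&\beta=q,\end{cases}\tag{10}$$

$$Q_*=\frac{2(\sqrt e-1)}{e^2-1}\Big(1-\frac{\sigma^2\mu_c^2}{\mu^2}\Big)+o(1).\tag{11}$$

*The overlaps belonging to real eigenvalues bounded away from zero tend to zero.*

The last assertion is Theorem 1(a), since the one-way links ensure (H2) and $w=s^2$ is full on $(0,\infty)$. The prefactor in (11) is about $0.20$, so the overlap jumps at $q=0$.

We prove the rest by adapting the characteristic-polynomial method of Bordenave, Chafaï and García-Zelada [15] and Coste [6].

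### B. Determinant estimates

We first decouple the two kinds of link. Let $X$ have independent entries, including the diagonal, each carrying a one-way weight with probability $d_N/N$. Let $D$ be independent of $X$, with links of type (9) present with probability $q_N/N$. Choose

$$\frac{d_N}{N-d_N}=\frac d{N-p},\qquad\frac{q_N}{N-q_N}=\frac q{N-p}.$$

Conditioned on having no loops and at most one link per pair, $X+D$ has exactly the required law. This event has probability bounded below. We may therefore take $A=X+D$.

Write $X=\mu_N\mathbf e\mathbf e^T+Y$, where the entries of $Y$ are centred with variance $\sigma_N^2/N$. Then $\mu_N\to\mu$ and $\sigma_N\to\sigma$. For a deterministic matrix $B$ and vector $y$, define

$$\theta(B)=\frac{\sigma_N^2}{N}\|B\|_{\rm HS}^2,\qquad\Phi(B)=\det(1-BY),\qquad\Psi(B,y)=\operatorname{adj}(1-BY)\,y .$$

**Lemma 4.** *Fix $\theta_0<1$. If $\theta(B)\le\theta_0$, then for every vector $a$,*

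$$\mathbb E|\Phi|^2\le C,\qquad\mathbb E|a^T(\Psi-\Phi y)|^2\le\frac CN\|B^Ta\|^2\|y\|^2,\qquad\mathbb E\|\Psi\|^2\le C\|y\|^2 .$$

*On this set, $\Phi$ and $\Psi/\|y\|$ are Lipschitz in $B$, from the norm $\theta^{1/2}$ to $L^2$, uniformly in $N$.*

*Proof.* The Cauchy–Binet formula gives $\Phi=\sum_{|I|=|J|}(-1)^{|I|}\det B_{IJ}\det Y_{JI}$. Distinct minors of $Y$ are orthogonal, and those of order $n$ have mean square $n!(\sigma_N^2/N)^n$. Moreover $\sum_{|I|=|J|=n}|\det B_{IJ}|^2\le\|B\|_{\rm HS}^{2n}/n!$. Thus $\mathbb E|\Phi|^2\le1/(1-\theta(B))$.

Cauchy's estimate now bounds the derivatives of $\Phi$ on every smaller ball. The second inequality follows from

$$a^T(\Psi-\Phi y)=-\partial_t\Phi(B+t\,ya^TB)\big|_{t=0}.$$

Summing it over a basis of vectors $a$ gives the third. Cauchy's estimate then applies to $\Psi$ as well. ∎

In particular,

$$\det(1-BX)=\Phi-\mu_N\mathbf e^T\Psi(B,B\mathbf e)=(1-\mu_N\mathbf e^TB\mathbf e)\,\Phi+O_{L^2}\Big(\frac{\|B\mathbf e\|\,\|B^T\mathbf e\|}{\sqrt N}\Big).\tag{12}$$

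**Lemma 5.** *Let $B$ be block diagonal with $\theta=\theta(B)\le\theta_0<1$. Suppose that its block sizes, its entries and the entries of $\sqrt Ny$ are bounded uniformly in $N$.*

*(a) $\limsup_N\mathbb P(|\Phi|\le\varepsilon)\to0$ as $\varepsilon\to0$, at a rate depending only on $\theta_0$, $\mu$ and $d$.*

*(b) $\|\Psi\|^2=|\Phi|^2\|y\|^2/(1-\theta)+o_P(1)$.*

*Proof.* Regard blocks as vertices and non-zero entries of $X$ as directed edges. Fix $r>1$ with $r^2\theta_0<1$.

(a) A cycle $\gamma$ through $n$ distinct blocks, with edges $(a_i,b_i)$, has weight $W_\gamma=\prod_iX_{a_ib_i}B_{b_ia_{i+1}}$. For fixed $K$, the expected number of connected subgraphs with at most $K$ edges and more edges than vertices is $O(1/N)$. With high probability, every closed walk of length at most $K$ therefore winds round a single cycle. Expanding the log-determinant in traces gives

$$\det(1-tBX)\equiv\prod_{|\gamma|\le K}(1-t^{|\gamma|}W_\gamma)\pmod{t^{K+1}}.$$

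Put $\phi=\mu_N\mathbf e^TB\mathbf e$ and $Z_n=\sum_{|\gamma|=n}W_\gamma-\phi^n/n$. By (12), the Taylor coefficients of $\Phi(tB)$ up to order $K$ differ by $o_P(1)$ from those of

$$\Pi_K(t)=\exp\Big(-\sum_{n\le K}t^nZ_n\Big)\prod_{|\gamma|\le K}(1-t^{|\gamma|}W_\gamma)\,e^{t^{|\gamma|}W_\gamma}.$$

Direct summation gives $\mathbb EZ_n=o(1)$ and $\mathbb E\sum_{|\gamma|=n}|W_\gamma|^2=\theta^n/n+o(1)$. Distinct cycles sharing an edge have more edges than vertices, so also $\mathbb E|Z_n|^2=\theta^n/n+o(1)$.

Since $|(1-x)e^x|\le e^{|x|^2/2}$, the function $\Pi_K$ is bounded in probability on $|t|=r$ as $N\to\infty$, with bounds independent of $K$. So is $\Phi(tB)$, by Lemma 4. Hence

$$\Phi(B)-\Pi_K(1)=r^{-K}O_P(1)+o_P(1).$$

If $|1-x|\ge\varepsilon$, then $|(1-x)e^x|\ge e^{-C_\varepsilon|x|^2}$. It remains to exclude cycles with $|1-W_\gamma|<\varepsilon\le1/2$. Write $W_\gamma=xW'$, where $x$ is one of its Gaussian weights. The density of $x$ is at most $C|x|^{-3}$, so

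$$\mathbb P(|1-xW'|<\varepsilon\mid W')\le C'\varepsilon|W'|^2 .$$

The expected number of such cycles is thus at most $C''\varepsilon\sum_n\theta_0^n/n+o(1)$. This bounds $|\Pi_K(1)|$ below in probability, independently of $K$. Letting $K\to\infty$ proves (a).

(b) Let $y_n=(BY)^ny$. We claim that

$$y_m^*y_n=\mathbf 1_{m=n}\,\theta^n\|y\|^2+o_P(1).\tag{13}$$

The left side is a sum over pairs of directed walks from a common block, now along entries of $Y$. A pattern with $n_v$ blocks and $n_e$ distinct entries contributes $O(N^{n_v-n_e-1})$ to the mean, so only trees survive. A directed walk on a tree repeats no edge, whereas each centred entry must occur at least twice. The two walks must therefore coincide, which gives the stated mean. In the variance, the two pairs must share an entry, and each pattern contributes $O(N^{n_v-n_e-2})=O(1/N)$. This proves (13).

As power series, $\Psi(tB,y)=\Phi(tB)\sum_nt^ny_n$. By Lemma 4, the $n$th coefficients of $\Psi(tB,y)$ and of $\Phi(tB)=\sum_j\Phi_jt^j$ are $O(r^{-n})$ in $L^2$. By (13), the series for $\Psi$, truncated at order $K$ and evaluated at $t=1$, has squared norm

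$$\|y\|^2\sum_{n\le K}\theta^n\Big|\sum_{j\le K-n}\Phi_j\Big|^2+o_P(1).$$

Letting $K\to\infty$ proves (b). ∎

### C. The outlier equation

Let $T$ be a Galton–Watson tree with Poisson($q$) offspring, root $o$ and weights (9). Let $R=(\omega-D_T)^{-1}$ be the resolvent of its weight matrix, and define

$$F(\omega)=\mathbb E\sum_jR_{oj},\qquad\tau(\omega)=\mathbb E\sum_j|R_{oj}|^2,\qquad\chi(\omega)=\mathbb E\Big|\sum_jR_{oj}\Big|^2 .$$

On a tree, a diagonal similarity turns each pair of weights into $(-s,-s)$. Consequently

$$|R_{ij}|\le\frac1{|\operatorname{Im}\omega|}\prod_{\text{links}}\max(\kappa,1/\kappa).\tag{14}$$

By Cayley's formula, $\mathbb P(|T|=n)\le(eq)^{n-1}$. Also $\mathbb E\max(\kappa,1/\kappa)^2\le2e^2$. For $q\le1/(4e^3)$, the three expectations therefore converge geometrically in $|T|$, locally uniformly off the real axis.

**Proposition 1.** *Let $q\le1/(4e^3)$. Let $\lambda_*$ be a non-real simple zero of $1-\mu F$ with $\sigma^2\tau(\lambda_*)<1$. Then, with probability tending to one, $A$ has a simple eigenvalue $\lambda_N\to\lambda_*$. Its overlap converges to*

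$$Q_*=\frac{1-\sigma^2\tau(\lambda_*)}{\mu^2\chi(\lambda_*)}.\tag{15}$$

Conditions of this form appear for diagonal disorder in [5] and for dense matrices in [16].

*Proof.* Now let $R(\omega)=(\omega-D)^{-1}$. Since $q<1$, the components of $D$ containing a cycle have total size $O_P(1)$ [17]. For any fixed finite graph, $\lambda_*$ is almost surely not an eigenvalue. Given $\varepsilon>0$, we can thus choose a disc $U$ centred at $\lambda_*$ on which these components have bounded resolvent with probability at least $1-\varepsilon$. We work on this event, and shrink $U$ so that $\sup_U\sigma^2\tau<1$.

A given site lies in a tree component of size $n$ with probability at most $(eq_N)^{n-1}$. The law of large numbers for components of bounded size, together with (14) for the rest, gives uniformly on $U$

$$\mathbf e^TR\mathbf e\to F,\qquad\theta(R)\to\sigma^2\tau,\qquad\|R\mathbf e\|^2\to\chi,\qquad\|R^T\mathbf e\|^2\to\chi .$$

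Condition on $D$, and write $\Phi(\omega)=\Phi(R)$ and $\Psi(\omega)=\Psi(R,R\mathbf e)$. Both are holomorphic. By Lemma 4 and Cauchy's formula, they and their derivatives are $O_P(1)$ on a smaller disc. There (12) gives, uniformly,

$$\frac{\det(\omega-A)}{\det(\omega-D)}=\Phi(\omega)\big(1-\mu F(\omega)\big)+o_P(1).\tag{16}$$

Set to zero those blocks of $R(\lambda_*)$ whose size or largest entry exceeds $K$. By (14), the discarded part $B'$ has $\theta(B')$ and $\|B'\mathbf e\|$ tending to zero as $N\to\infty$ and then $K\to\infty$. Lemma 5 applies to the truncated matrix, and Lemma 4 removes the truncation. We obtain

$$1/\Phi(\lambda_*)=O_P(1),\qquad\frac{\|\Psi(\lambda_*)\|^2}{|\Phi(\lambda_*)|^2}\to\frac{\chi(\lambda_*)}{1-\sigma^2\tau(\lambda_*)}.$$

Thus $|\Phi|$ is bounded below on a sufficiently small fixed disc, with probability as close to one as desired. By (16) and Rouché's theorem, this disc contains exactly one eigenvalue $\lambda_N$, counted with multiplicity, and $\lambda_N\to\lambda_*$.

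Finally, $(\omega-A)\Psi=(\Phi-\mu_N\mathbf e^T\Psi)\mathbf e$, and the bracket vanishes at $\lambda_N$ by (12). Hence $\Psi(\lambda_N)$ is an eigenvector with overlap $|\Phi|^2/(\mu_N^2\|\Psi\|^2)$. This gives (15). ∎

### D. Proof of Theorem 2

An isolated reciprocal pair has resolvent

$$\frac{\mathsf P_+}{\omega-s}+\frac{\mathsf P_-}{\omega+s},\qquad\mathsf P_\pm=\frac12\begin{pmatrix}1&\mp\kappa\\\mp1/\kappa&1\end{pmatrix}.$$

With $k=(\kappa+1/\kappa)/2$ and $\mathbf 1=(1,1)^T$,

$$\mathbf 1^T\mathsf P_\pm\mathbf 1=1\mp k,\qquad\|\mathsf P_\pm\|_{\rm HS}^2=k^2,\qquad\|\mathsf P_+\mathbf 1\|^2=k^2-k.\tag{17}$$

We have $\mathbb Ek=\sqrt e$ and $\mathbb Ek^2=(e^2+1)/2$. The eigenvalue $+s$ enters $F$ with the *negative* weight $1-k$, which is impossible for a Hermitian matrix. This sign causes the splitting.

Trees with one and two sites have probabilities $e^{-q}$ and $qe^{-2q}$. Since $k$ and $s$ are independent,

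$$F(\omega)=\frac{e^{-q}}\omega+\frac{qe^{-2q}}2\,\mathbb E\Big[\frac{1-\sqrt e}{\omega-s}+\frac{1+\sqrt e}{\omega+s}\Big]+F_3(\omega).\tag{18}$$

Take $\operatorname{Im}\omega>0$. By (14), larger trees contribute $F_3=O(q^2/\operatorname{Im}\omega)$ to $F$, and $O(q^2/(\operatorname{Im}\omega)^2)$ to $\tau$ and $\chi$.

For $\beta=1$, both bounds improve from $O$ to $o$ as $\omega\to\mu$. Indeed, $\mu$ is almost surely not an eigenvalue of a given tree. Hence $|R_{ij}|\operatorname{Im}\omega\to0$, and (14) permits dominated convergence.

*Case $\beta=1$.* Put $\omega=\mu+q\zeta$. Locally uniformly in $\operatorname{Im}\zeta>0$, as $q\to0$,

$$\frac{1-\mu F}{q}\to\frac\zeta\mu-\frac\mu2\,g,\qquad g=\mathbb E\Big[\frac{1-\sqrt e}{\mu+i0-s}+\frac{1+\sqrt e}{\mu+s}\Big]-\frac2\mu .$$

The density of $s$ is smooth and equals $1/(\mu\sqrt{2\pi})$ at $\mu$. Hence $\operatorname{Im}g=(\sqrt e-1)\sqrt{\pi/2}/\mu>0$. The limit has the simple zero $\zeta=\mu^2g/2$ in the upper half-plane.

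*Case $\beta=q$.* Put $\omega=\mu+\sqrt q\,\zeta$. Since $(s-\mu)/\sqrt q\to0$ in probability, locally uniformly in $\operatorname{Im}\zeta>0$,

$$\frac{1-\mu F}{\sqrt q}\to\frac\zeta\mu+\frac{\mu(\sqrt e-1)}{2\zeta}.$$

The limit has the simple zero $\zeta=i\mu\sqrt{(\sqrt e-1)/2}$.

In each case, Hurwitz's theorem gives a simple zero $\lambda_*$ of $1-\mu F$ satisfying (10). It does not depend on $p$, because $F$ does not.

In both cases $F_3(\lambda_*)=o(\operatorname{Im}\lambda_*)$. Taking the imaginary part of (18) at $\lambda_*$ therefore gives

$$\frac q2\,\mathbb E|\lambda_*-s|^{-2}\to\frac1{\mu^2(\sqrt e-1)}.$$

The terms containing $\mathsf P_-$ and the larger trees contribute $o(1)$ to $\tau$ and $\chi$. By (17),

$$\mu^2\tau(\lambda_*)\to1+\frac{\mathbb Ek^2}{\sqrt e-1}=\mu_c^2,\qquad\mu^2\chi(\lambda_*)\to1+\frac{\mathbb E(k^2-k)}{\sqrt e-1}=\frac{e^2-1}{2(\sqrt e-1)}.$$

Since $\mu>\mu_c$ and $\sigma\to1$ as $p\to\infty$, we have $\sigma^2\tau(\lambda_*)<1$ for large $p$ and small $q$. Proposition 1 now gives $\lambda_N$ and (11). As $A$ is real, $\bar\lambda_N$ is an eigenvalue with the same overlap. ∎

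## V. Implications for the expansion in 1/p

At a given $p$, the ribbon diagrams depend on $\pi$ only through the numbers $p\langle u^iv^j\rangle_\pi$ with $i+j\ge1$. In the ensembles of Section IV, each of these differs from its value at $q=0$ by $O(q)$. Also

$$\langle|u|^j\rangle_\pi=O(p^{-j/2}+q/p).\tag{19}$$

### A. All moments do not determine whether the outlier exists

**Corollary 1.** *Take $\beta=1$ and $\mu,p,q$ as in Theorem 2, so that the outlier is a complex pair with positive overlap. There is another weight law, with exactly the same mixed moments of every order, for which all eigenvalues bounded away from zero have vanishing overlap.*

*Proof.* For $\beta=1$, the reciprocal weights $-u/\mu$ and $-v/\mu$ are independent. Each has the density $\rho$ of $e^Z$, where $Z$ is a centred Gaussian of variance 2. We use a two-sided version of Stieltjes' example [18]:

$$\tilde\rho(x)=\begin{cases}\rho(x)\big[1-\tfrac12\cos(\tfrac\pi2\log x)\big],&x>0,\\ \tfrac12e^{-\pi^2/4}\rho(-x),&x<0.\end{cases}$$

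For every integer $n\ge0$,

$$\mathbb E\big[e^{nZ}\cos(\pi Z/2)\big]=\operatorname{Re}e^{(n+i\pi/2)^2}=(-1)^ne^{n^2-\pi^2/4}.$$

The two modifications therefore cancel in every moment. So $\tilde\rho$ is a probability density with the same moments as $\rho$, and it is positive on $\mathbb R\setminus\{0\}$. Replace $\rho$ by $\tilde\rho$ in the reciprocal links, and apply Theorem 1(b). ∎

Let $q=q(p)>0$ decay faster than every power of $1/p$. By (19), both ensembles obey the moment bounds $O(p^{-j/2})$ at every order $j$. Their diagrams agree with each other exactly, and with those of the $q=0$ ensemble to all orders in $1/p$. One expansion thus belongs to three ensembles, which have a real outlier, a complex pair and no outlier, respectively. No resummation can distinguish them.

The function $q(p)$ is otherwise arbitrary. By (10), these moment bounds therefore guarantee no specific error rate faster than all powers of $1/p$ for a real prediction of the outlier.

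### B. Six moments do not determine the first correction

**Corollary 2.** *Fix $\mu>\mu_c$ and an integer $n\ge3$, and take $\beta=q=p^{1-n/2}$. Then $\langle|u|^j\rangle_\pi=O(p^{-j/2})$ for all $j\le n$. For large $p$ the outlier is a complex pair, with*

$$\operatorname{Im}\lambda_*\sim\mu\sqrt{(\sqrt e-1)/2}\;\,p^{-(n-2)/4}.$$

*Proof.* Combine (10) and (19). ∎

For $n=6$, each $p\langle u^iv^j\rangle_\pi$ differs from that of the one-way ensemble by only $O(p^{-2})$. Yet the outlier leaves the real axis by about $0.57\,\mu/p$, which is the order of the correction in (1). An $O(p^{-2})$ error bound based on the scaling of the first $n$ moments requires $n\ge10$, although power counting in the diagrams suggests $n=6$.

## VI. Discussion

At fixed connectivity, the fate of the outlier depends on rare structures that resonate with it, and moments do not determine those structures. The splitting resembles the collision of modes of opposite Krein signature in Hamiltonian stability theory. Complex outliers are also known in dense networks whose low-rank part is correlated with the disorder [19]. Here they arise from independent links and a uniform mean, at any sufficiently small positive density of the pairs (9).

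These results have limits. Theorem 1 concerns the Euclidean overlap and gives no rate in $N$. It does not contradict the finite-size tests of (1) in [1]. For Gaussian weights we expect, but have not proved, that the overlap disappears only at sizes exponentially large in $p$.

The examples of Section IV have $\Gamma$ close to zero and contain rare weights of order one. It remains open whether the splitting occurs for a single weight law rescaled by $p^{-1/2}$, and whether ten moments suffice for an $O(p^{-2})$ error whenever the outlier exists.
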